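\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{sectsty}
\sectionfont{\normalsize\bfseries}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\calh{{\mathcal H}}
\def\call{{\mathcal L}}
\def\calf{{\mathcal F}}
\def\operK{{\mathcal K}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\topic}[1]{\bigskip\noindent\textit{#1}\par\nopagebreak\medskip}

\begin{document}

\begin{center}
\Large\bf On functional logistic regression: an elementary proof that the maximum likelihood estimator does not exist
\end{center}
\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\footnotesize
In logistic regression with a functional predictor, the slope can be taken in the reproducing kernel Hilbert space (RKHS) of the covariance function. Berrendero, Bueno-Larraz and Cuevas showed that, for non-degenerate Gaussian predictors, the probability that the maximum likelihood estimator exists in this model tends to zero as the sample size grows. Their argument rests on the phase transition theorem of Cand\`es and Sur. First, we prove their theorem in a few lines, by solving one square linear system. The proof gives more: the probability equals zero for every sample size, however the responses are generated. Second, we give a self-contained proof of their characterization of when two Gaussian populations obey the RKHS and the $L^2$ logistic models. Only classical tools are used.
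\end{abstract}

\section{Introduction: statement of the problem}\label{sec:int}

\topic{Two logistic models for a functional predictor}

Let $Y$ be a response with values in $\{0,1\}$ and let $X=\{X(t):t\in[0,1]\}$ be a process with trajectories in $L^2[0,1]$. A logistic model postulates that the log-odds of $Y$ given $X$ are affine in $X$. In infinite dimension this can be understood in more than one way. The traditional choice is
\begin{equation}\label{eq:L2}
\P(Y=1\mid X=x)=\frac{1}{1+\exp\{-\beta_0-\langle\alpha,x\rangle_2\}},\qquad \beta_0\in\R,\ \alpha\in L^2[0,1].
\end{equation}
\citet{bbc}, henceforth BBC, proposed to use the RKHS $\calh(K)$ of the covariance function instead:
\begin{equation}\label{eq:RKHS}
\P(Y=1\mid X=x)=\frac{1}{1+\exp\{-\beta_0-\langle\beta,x\rangle_K\}},\qquad \beta_0\in\R,\ \beta\in\calh(K).
\end{equation}

Our main target is their general non-existence theorem for the maximum likelihood estimator (MLE). For $T=\{t_1,\ldots,t_q\}$, let $\Sigma_T$ denote the matrix with entries $K(t_j,t_k)$. Theorem numbers and descriptions of proofs refer to the arXiv version of BBC.

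\begin{quote}
\textbf{BBC, Theorem 4.} \textit{Suppose that $X$ is Gaussian, $K$ is continuous and $\Sigma_T$ is invertible for every finite $T\subset(0,1)$. Then, for $n$ independent observations from model \eqref{eq:RKHS}, $\P(\mbox{the MLE exists})\to0$ as $n\to\infty$.}
\end{quote}

\topic{Preliminaries and notation}

The process $X$ is jointly measurable, with continuous mean $m$ and continuous covariance $K$. Its covariance operator is $\operK\alpha=\int_0^1K(t,\cdot)\alpha(t)\,\dd t$. The Hilbert space $\calh(K)$ consists of functions on $[0,1]$, the span of the $K(t,\cdot)$ is dense in it, and $\langle f,K(t,\cdot)\rangle_K=f(t)$ for all $f\in\calh(K)$.

Let $\call(X)$ be the closed linear span, in mean square, of the variables $X(t)-m(t)$. The correspondence $X(t)-m(t)\mapsto K(t,\cdot)$ preserves inner products. It therefore extends to a linear isometry $\Psi$ of $\call(X)$ onto $\calh(K)$, Lo\`eve's isometry, which satisfies
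\[
\Psi(U)(t)=\E\big[U\,(X(t)-m(t))\big].
\]
As in BBC, the symbol $\langle\beta,x\rangle_K$ in \eqref{eq:RKHS} denotes the value of the real random variable $\Psi^{-1}(\beta)$ at the trajectory $x$. In particular,
\begin{equation}\label{eq:finite}
\langle\beta,x\rangle_K=\sum_{j}a_j\big(x(t_j)-m(t_j)\big)\quad\mbox{when}\quad\beta=\sum_{j}a_jK(t_j,\cdot)\ \mbox{ is a finite sum.}
\end{equation}

\topic{Related literature}

In finite dimension, a sample whose two classes are separated by a hyperplane has no MLE; see \citet{albert1984}. \citet{cover1965} counted the separable labellings of points in general position, and in particular every labelling of $n$ linearly independent vectors is separable. The almost sure linear independence of $n$ independent random vectors with densities on $\R^n$ is also classical; see, e.g., \citet{eaton1973}.

The difficult regime is the one with fewer covariates than observations. For Gaussian covariates, \citet{candes2020} found the asymptotic threshold for existence by means of the approximate kinematic formula of conic geometry. \citet{chardon2024} give finite-sample results, and point out that separation is automatic when the dimension exceeds the sample size. For predictors in a Hilbert space, \citet{kaz2017} bound the probability of separation from above.

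BBC prove their Theorem 4 by restricting the curves to a grid whose size is proportional to $n$, obtaining a separating hyperplane from the Cand\`es--Sur theorem, and scaling the corresponding slope to infinity. We are not aware of another proof. The restriction to a grid and the scaling are borrowed from them. Our observation is that the size of the grid is free, so the difficult regime need never be entered: with exactly $n$ points, the classical facts above suffice.

\topic{The contents of this note}

Theorem \ref{th:main}, in Section \ref{sec:MLE}, contains Theorem 4 of BBC, with weaker hypotheses and a stronger conclusion. Theorem \ref{th:valid}, in Section \ref{sec:valid}, is their other principal result (their Theorem~1), on the validity of models \eqref{eq:L2} and \eqref{eq:RKHS}. We prove it without quoting any theorem on equivalence of Gaussian measures. The two proofs are independent of each other. Section \ref{sec:practice} draws a consequence for variable selection.

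\section{Maximum likelihood estimation: non-existence for every sample size}\label{sec:MLE}

Given a sample $(x_1,y_1),\ldots,(x_n,y_n)$, put $s_i=2y_i-1\in\{-1,1\}$. The log-likelihood of model \eqref{eq:RKHS} is
\[
L_n(\beta,\beta_0)=-\frac1n\sum_{i=1}^n\log\Big(1+\exp\big\{-s_i\big(\beta_0+\langle\beta,x_i\rangle_K\big)\big\}\Big),
\]
and an MLE is a maximizer of $L_n$ over $\calh(K)\times\R$.

\begin{theorem}\label{th:main}
Let $x_1,\ldots,x_n$ be independent copies of a Gaussian process $X$, and suppose that $\Sigma_T$ is invertible for some set $T=\{t_1,\ldots,t_n\}$ of $n$ points. Then, with probability one, there is no choice of responses $y_1,\ldots,y_n$ for which an MLE exists. In particular, under the hypotheses of Theorem 4 of BBC,
\[
\P(\mbox{the MLE exists})=0\quad\mbox{for every } n\geq1.
\]
\end{theorem}

\begin{proof}
Let $M$ be the $n\times n$ matrix with entries $M_{ij}=x_i(t_j)-m(t_j)$. Its rows are independent with law $N(0,\Sigma_T)$, which has a density on $\R^n$. The rows preceding any given row span a proper subspace, which is Lebesgue null, so by Fubini's theorem the given row almost surely lies outside their span. Hence $M$ is almost surely invertible.

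On this event, given any responses, let $a=M^{-1}(s_1,\ldots,s_n)'$ and $\beta=\sum_ja_jK(t_j,\cdot)$. By \eqref{eq:finite}, $\langle c\beta,x_i\rangle_K=c\,(Ma)_i=c\,s_i$ for every real $c$, and so
\[
L_n(c\beta,0)=-\log(1+e^{-c})\longrightarrow0\quad\mbox{as } c\to\infty.
\]
Since $L_n$ is strictly negative everywhere, its supremum is $0$ and is not attained.
\end{proof}

\topic{Some comments on Theorem \ref{th:main}}

Besides the Cand\`es--Sur theorem, two steps of the original proof have disappeared. One is the appeal to a theorem of \citet{parzen1959} on the convergence of discretized RKHS norms. The other is the passage from weak to strict separation. Moreover, the Cand\`es--Sur theorem concerns responses that are logistic in the finitely many covariates retained, whereas under \eqref{eq:RKHS} they may depend on the whole curve. This discrepancy does not arise above, because the event that $M$ is invertible does not involve the responses.

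For a general $\beta$, the variable $\Psi^{-1}(\beta)$ is only defined up to a null set that depends on $\beta$. This causes no difficulty. Formula \eqref{eq:finite} is used only on the fixed space spanned by $K(t_1,\cdot),\ldots,K(t_n,\cdot)$, where the coefficients $a_j$ are unique. For the other slopes we use only that $\langle\beta,x_i\rangle_K$ is a real number, so any versions will do.

\begin{remark}[Other processes]
The matrix $\Sigma_T$ is the Gram matrix of the functions $K(t_j,\cdot)$, so a suitable $T$ exists whenever $\dim\calh(K)\geq n$. Gaussianity was needed only to ensure that $(X(t_1),\ldots,X(t_n))$ has a density. Thus the same proof, with $T\subset(0,1]$, covers the processes whose law is absolutely continuous with respect to that of Brownian motion. BBC treat these separately, through Blumenthal's 0--1 law (their Proposition 1) and their Theorem 3.

The latter theorem assumes that $m=0$ and that each of the $2^n$ sign patterns is almost surely taken by $(x_1(t),\ldots,x_n(t))$ at some $t$. In other words, it assumes separation. If $t_0$ realizes the pattern $(s_1,\ldots,s_n)$, then $s_i\langle cK(t_0,\cdot),x_i\rangle_K=c|x_i(t_0)|\to\infty$ for each $i$, and one concludes as above. This is their own argument, and we do not claim to shorten it.
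\end{remark}

\begin{remark}[The $L^2$ model]
Let $X$ be Gaussian and let $e_1,\ldots,e_n$ be orthonormal eigenfunctions of $\operK$ with positive eigenvalues $\lambda_1,\ldots,\lambda_n$. The matrix with entries $M_{ij}=\langle e_j,x_i\rangle_2$ has independent Gaussian rows with covariance $\mathrm{diag}(\lambda_1,\ldots,\lambda_n)$. The proof above, with $\alpha=\sum_ja_je_j$, shows that model \eqref{eq:L2} almost surely has no MLE either.
\end{remark}

\section{The logistic models for two Gaussian populations: validity conditions}\label{sec:valid}

Assume now that $p=\P(Y=1)\in(0,1)$ and that, given $Y=i$, the process $X$ is Gaussian with continuous mean $m_i$ and a continuous covariance $K$ that does not depend on $i$. Put $\delta=m_1-m_0$. Let $\calf$ be the $\sigma$-algebra generated by the variables $X(t)$ and the $\P$-null sets. Let $P_i$ be the restriction of $\P(\,\cdot\mid Y=i)$ to $\calf$, with expectation $\E_i$. The space $\call(X)$ and the isometry $\Psi$ are taken under $P_0$, and elements of $\call(X)$ are represented by arbitrary real $\calf$-measurable versions.

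For $\alpha\in L^2[0,1]$, mean square continuity of $X$ gives
\[
\langle\alpha,X-m_0\rangle_2=\lim_{k\to\infty}\sum_{j=1}^k(X-m_0)(j/k)\int_{(j-1)/k}^{j/k}\alpha(t)\,\dd t
\]
in mean square under $\P$, hence also under $P_0$. Taking covariances with $X(t)$ under $P_0$, we obtain
\begin{equation}\label{eq:integral}
\langle\alpha,X-m_0\rangle_2\in\call(X),\qquad \Psi\big(\langle\alpha,X-m_0\rangle_2\big)=\operK\alpha .
\end{equation}
Each $X(t)$ is in turn a mean square limit of local averages of $X$. So $\calf$ is unchanged if $X$ is regarded as a random element of $L^2[0,1]$.

\begin{theorem}[BBC, Theorem 1]\label{th:valid}
In this setting the following statements hold.
\begin{itemize}
\item[(a)] If $\delta\in\calh(K)$, then $P_0$ and $P_1$ are equivalent and model \eqref{eq:RKHS} holds with $\beta=\delta$ and
\[
\beta_0=\log\frac{p}{1-p}-\frac12\|\delta\|_K^2=\log\frac{p}{1-p}+\frac12\|\delta\|_K^2-\E_1\langle\delta,X\rangle_K .
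\]
If $\delta\notin\calh(K)$, then $P_0$ and $P_1$ are mutually singular.
\item[(b)] If $\delta\in\operK(L^2)$, then $P_0$ and $P_1$ are equivalent and model \eqref{eq:L2} holds.
\item[(c)] If $\delta\notin\operK(L^2)$, then model \eqref{eq:L2} holds for no choice of $(\alpha,\beta_0)$.
\end{itemize}
\end{theorem}

\begin{proof}
We first show that, for $U\in\call(X)$ and $c\in\R$,
\begin{equation}\label{eq:key}
\P(Y=1\mid X)=\frac1{1+e^{-c-U}}\ \mbox{ a.s.}
\iff
\Psi(U)=\delta\ \mbox{ and }\ c=\log\frac p{1-p}-\frac{\E_0U^2}2 .
\end{equation}
Write $\eta=\P(Y=1\mid X)$. On $\calf$ we have $p\,\dd P_1=\eta\,\dd\P$ and $(1-p)\,\dd P_0=(1-\eta)\,\dd\P$. The left side of \eqref{eq:key} says that $\eta=e^{c+U}(1-\eta)$, that is, $p\,\dd P_1=(1-p)e^{c+U}\dd P_0$. Under $P_0$ the variable $U$ is centred Gaussian. Comparing total masses, we see that the last identity holds exactly when $c$ has the stated value and $P_1$ equals the probability $Q$ given by $\dd Q=e^{U-\E_0U^2/2}\,\dd P_0$.

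For every $W\in\call(X)$, the variable $U+W$ is also centred Gaussian under $P_0$, so
\begin{equation}\label{eq:tilt}
\int e^{W}\dd Q=\exp\Big\{\E_0(UW)+\frac12\E_0W^2\Big\}.
\end{equation}
Taking $W=\sum_ja_j(X(t_j)-m_0(t_j))$ shows that, under $Q$, the process $X$ is Gaussian with covariance $K$ and mean $m_0+\Psi(U)$. Hence $Q=P_1$ if and only if $\Psi(U)=\delta$, which proves \eqref{eq:key}.

\medskip
(a) If $\delta\in\calh(K)$, apply \eqref{eq:key} to $U=\Psi^{-1}(\delta)$, for which $\E_0U^2=\|\delta\|_K^2$. This gives the model and the first expression for $\beta_0$. The measures are equivalent because $P_1=Q$ has a positive density with respect to $P_0$. Formula \eqref{eq:tilt} with $W=\lambda U$, $\lambda\in\R$, gives $\E_1U=\|\delta\|_K^2$, and hence the second expression.

Now let $\delta\notin\calh(K)$. For a finite sum $\ell(x)=\sum_ja_jx(t_j)$, the variance of $\ell(X)$ in either class is $v(\ell)=\|\sum_ja_jK(t_j,\cdot)\|_K^2$. No constant $C$ satisfies $\ell(\delta)^2\leq Cv(\ell)$ for all $\ell$. Otherwise $\sum_ja_jK(t_j,\cdot)\mapsto\ell(\delta)$ would be a well defined bounded linear functional, and its Riesz representer in $\calh(K)$ would take the value $\delta(t)$ at each $t$. So we can choose $\ell_k$ with $\ell_k(\delta)=1$ and $v(\ell_k)\leq2^{-k}$. Then
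\[
\sum_k\E\big[(\ell_k(X-m_0)-Y)^2\big]=\sum_kv(\ell_k)<\infty,
\]
so $\ell_k(X-m_0)\to Y$ almost surely. The event $\{\ell_k(X-m_0)\to1\}$ thus has probability one under $P_1$ and zero under $P_0$.

\medskip
(b), (c) Model \eqref{eq:L2} is the left side of \eqref{eq:key} with $U=\langle\alpha,X-m_0\rangle_2$ and $c=\beta_0+\langle\alpha,m_0\rangle_2$. By \eqref{eq:integral}, it holds for some $\beta_0$ if and only if $\operK\alpha=\delta$. In that case $\delta=\Psi(U)\in\calh(K)$, and the measures are equivalent by (a).
\end{proof}

\topic{Some comments on Theorem \ref{th:valid}}

The second expression for $\beta_0$ is the one in BBC. It remains correct if a constant is added to $\langle\delta,X\rangle_K$, so our choice of centring at $m_0$ is immaterial. Their part (c) also records the case $m_0=0$ of (a). Their standing assumption that $\operK$ is injective is not needed. As they note, part (b) was observed by \citet{petrovich2018}.

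Computation \eqref{eq:tilt} and the argument for singularity are the two halves of the textbook proof of the Cameron--Martin theorem; see \citet[Ch.~14]{janson1997} or \citet[Sec.~2.4]{bogachev1998}. We claim no novelty for them. BBC quote that theorem from \citet{parzen1961}, move to a non-zero mean with a lemma of \citet{pitcher1960}, and obtain (b) and (c) from a further theorem of \citet{rao1963}. The saving here comes from stating \eqref{eq:key} as an equivalence. One implication yields both logistic models, and the other yields (c).

\section{A consequence for estimation in practice}\label{sec:practice}

BBC suggest estimating the slope by a sum $\sum_{j=1}^qa_jK(t_j,\cdot)$, adding points from a grid one at a time. Under the hypotheses of their Theorem 4, for a finite grid in $(0,1)$ and $n\geq2$, the proof of Theorem \ref{th:main} limits how far unrestricted maximum likelihood can go in such a scheme.

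Fix $n-1$ grid points and let $z_i\in\R^{n-1}$ collect the values of $x_i-m$ at them. Each $z_i$ almost surely avoids the affine hull of its predecessors, which has dimension at most $n-2$. The matrix with rows $(1,z_i')$ is therefore almost surely invertible. Using the intercept, we can solve $\beta_0+\langle\beta,x_i\rangle_K=s_i$ for all $i$, and then $L_n(c\beta,c\beta_0)\to0$.

The grid has finitely many subsets, so this holds simultaneously for all choices of the points, including choices that depend on the data. Hence, almost surely, no fit with $q\geq n-1$ points has an MLE. The condition $q\leq n-2$ is necessary for existence but not sufficient, since fewer points may already separate the sample.

\begin{thebibliography}{99}
\small

\bibitem[Albert and Anderson(1984)]{albert1984}
Albert, A. and Anderson, J.A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \textit{Biometrika} 71, 1--10.

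\bibitem[Berrendero, Bueno-Larraz and Cuevas(2023)]{bbc}
Berrendero, J.R., Bueno-Larraz, B. and Cuevas, A. (2023). On functional logistic regression: some conceptual issues. \textit{TEST} 32, 321--349. arXiv:1812.00721 (revised version, with this title).

\bibitem[Bogachev(1998)]{bogachev1998}
Bogachev, V.I. (1998). \textit{Gaussian Measures}. American Mathematical Society.

\bibitem[Cand\`es and Sur(2020)]{candes2020}
Cand\`es, E.J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \textit{Ann. Statist.} 48, 27--42.

\bibitem[Chardon et al.(2024)]{chardon2024}
Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

\bibitem[Cover(1965)]{cover1965}
Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \textit{IEEE Trans. Electronic Computers} EC-14, 326--334.

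\bibitem[Eaton and Perlman(1973)]{eaton1973}
Eaton, M.L. and Perlman, M.D. (1973). The non-singularity of generalized sample covariance matrices. \textit{Ann. Statist.} 1, 710--717.

\bibitem[Janson(1997)]{janson1997}
Janson, S. (1997). \textit{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kazakevi\v{c}i\={u}t\.{e} and Olivo(2017)]{kaz2017}
Kazakevi\v{c}i\={u}t\.{e}, A. and Olivo, M. (2017). Point separation in logistic regression on Hilbert space-valued variables. \textit{Statist. Probab. Lett.} 128, 84--88.

\bibitem[Parzen(1959)]{parzen1959}
Parzen, E. (1959). Statistical inference on time series by Hilbert space methods, I. Technical report, Stanford University.

\bibitem[Parzen(1961)]{parzen1961}
Parzen, E. (1961). An approach to time series analysis. \textit{Ann. Math. Statist.} 32, 951--989.

\bibitem[Petrovich et al.(2018)]{petrovich2018}
Petrovich, J., Reimherr, M. and Daymont, C. (2018). Highly irregular functional generalized linear regression with electronic health records. arXiv:1805.08518.

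\bibitem[Pitcher(1960)]{pitcher1960}
Pitcher, T.S. (1960). Likelihood ratios of Gaussian processes. \textit{Ark. Mat.} 4, 35--44.

\bibitem[Rao and Varadarajan(1963)]{rao1963}
Rao, C.R. and Varadarajan, V.S. (1963). Discrimination of Gaussian processes. \textit{Sankhy\={a} Ser. A} 25, 303--330.

\end{thebibliography}

\end{document}
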